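# Optimal Service Curves and Exact Delays for a TSN/BLS Class under Arrival-Constrained Higher Priority Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burst Limiting Shaper (BLS) switches a traffic class between two priorities according to a credit counter. The most general Network Calculus model available, due to Finzi, Mifdaoui, Frances and Lochin, gives a shaped class a rate-latency service curve. We replace it by two larger curves, one strict and one min-plus. They hold for any number of classes and shapers, provided that the higher priority traffic has concave envelopes of total rate below the link speed.

Both curves are the largest possible in *separated* ports. In such a port, no class switches across the high priority of the class under study, and a largest medium priority frame belongs to a class that stays at medium priority. Optimality refers to the model in which frames may be arbitrarily short and only the higher priority cross traffic has arrival constraints.

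For leaky buckets the curves are explicit. The min-plus latency does not depend on the credit thresholds of the class, and an explicit condition guarantees the whole reserved bandwidth. In separated ports we also obtain the exact worst-case delay. Finally, when arbitrarily many unconstrained BLS classes switch across the class under study, deciding whether it can be left without any service guarantee is strongly NP-hard.

**Table 1. Notations.** The link speed is $C=1$, so data is measured in transmission time. The class under study is $k$.

| Symbol | Meaning |
|---|---|
| $w$, $L_M$, $L_R$ | Reserved bandwidth, maximum and resume credit levels of class $k$ |
| $Q$, $D$ | $Q=L_M/(1-w)$ and $D=L_M-L_R$ |
| $p_H(k)$, $p_L(k)$ | High and low priority levels of class $k$ |
| $HC(k)$, $MC(k)$ | Classes with a level above $p_H(k)$, and with a level between $p_H(k)$ and $p_L(k)$ |
| $a$, $m$, $\ell$ | Maximum frame size of class $k$, of $MC(k)$, and of the other classes with a level below $p_H(k)$ |
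| $\alpha_j$ | Envelope of class $j\in HC(k)$ |
| $b$, $r$ | Total burst and total rate of the envelopes, when they are leaky buckets |
| $R$, $R^*$, $c$ | Input, output and credit of class $k$ |
| $X(s,t)$ | $R^*(t)-R^*(s)$ |

## 1 Introduction

Carrying flight control, existing avionics traffic and best-effort traffic on one AFDX network requires a scheduler that favours critical frames without starving the others. The BLS does this by lowering the priority of a class that has recently sent too much. Certification then requires proven delay bounds, and any pessimism in them reduces the load that can be admitted.

Finzi, Mifdaoui, Frances and Lochin [1] derived such bounds for several classes and several shapers. Their central result, the generalized Continuous Credit-based Approach (gCCbA), is a strict service curve for a shaped class. It charges every backlogged period with a full discharge of the credit. It also multiplies the reserved bandwidth by the fraction of the link that higher priorities leave free. We show that the first charge is unnecessary for class delay bounds, and that the second can be avoided by a suitable choice of thresholds.

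Our contributions are the following. They assume the model of Section 4, and the optimality claims assume a separated port (Definition 3).

1. For concave envelopes, we give a strict and a min-plus service curve, and prove that each is the largest of its kind (Theorem 1).
2. For leaky buckets, we give explicit formulas and the best rate-latency curves (Theorem 2 and Corollary 1). With the same inputs, these dominate the gCCbA curve in every port (Corollary 2).
3. When class $k$ is also leaky-bucket constrained, we compute its exact worst-case delay in the port (Theorem 3).
4. With several shapers whose high levels all lie above their low levels, we show how to guarantee all reservations of a link that is not fully booked (Corollary 4). We also show that exact analysis of general ports is NP-hard (Theorem 4).

Section 2 reviews the BLS and earlier analyses, and Sections 3 and 4 fix the framework and the model. Section 5 contains the timing analysis and Section 6 two numerical use-cases. The longer proofs are in the appendices.

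## 2 Background and Related Work

### 2.1 Burst Limiting Shaper

We use the BLS as specified in [1]. A shaped class $k$ has parameters $0<w<1$ and $0\le L_R<L_M$, and two priority levels. Its credit $c$ starts at $0$, with the priority high, and evolves as follows:

- it increases at rate $1-w$ while a frame of class $k$ is transmitted, saturating at $L_M$;
- it decreases at rate $w$ at all other times, saturating at $0$;
- when it reaches $L_M$, the priority becomes low, which we call a *demotion*;
- when it falls to $L_R$, the priority becomes high again.

Thus low priority implies $c>L_R$. Raising the credit from $0$ to $L_M$ takes at least $Q$ units of class-$k$ data.

Let $S_M$ and $S_0$ be the times spent in the upper and lower saturations during $[s,t]$. Integrating the slopes gives the credit balance used in [1]:

$$X(s,t)-w(t-s)=c(t)-c(s)+(1-w)S_M-wS_0. \tag{1}$$

### 2.2 Existing Worst-case Timing Analyses

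Early analyses are due to Thangamuthu et al. [5] and to Thiele and Ernst [6]. As explained in [1], the latter treats the BLS as a blocking shaper, which is a different mechanism. Network Calculus models for three classes appear in [3, 4]. The gCCbA model [1] extends them to any number of classes. A journal version is [2]; the formulas and numbering quoted here are those of [1].

Put

$$\sigma=\Big(m-\frac{L_R}{w}\Big)^+,\qquad \Delta=\frac{L_M-(L_R-wm)^+}{1-w}+\frac Dw+m .$$

Theorem 4 of [1] gives the BLS a service curve of rate $w(1-r-\sigma/\Delta)$ and latency $D/w+m$. Theorem 6 of [1] concatenates it with a static priority curve. The result, which we call the *gCCbA curve*, has rate and latency

$$\rho_F=w\Big(1-r-\frac{\sigma}{\Delta}\Big),\qquad B_F=\frac Dw+m+\frac{b+\max(a,\ell)}{1-r}. \tag{2}$$

The same theorem has a second branch, which treats class $k$ as permanently low and uses arrival curves for $MC(k)$. We do not use such curves. Any valid delay bound that does can be combined with ours by taking the minimum.

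We borrow three ideas.

- The balance (1) and the role of saturation come from [1, 4].
- Looking back to an instant of zero credit is standard for the Credit-Based Shaper [8, 9].
- Bounding a pseudo-inverse and matching it by adversarial trajectories is the method of Tabatabaee, Le Boudec and Boyer for round-robin scheduling [10].

The new ingredient is a decomposition of BLS trajectories into two kinds of windows, whose constraints are both necessary and, in separated ports, sufficient.

## 3 Network Calculus Framework

We follow [7]. The function $R(t)$ counts the data arrived in $[0,t)$, and $R^*(t)$ the data transmitted by time $t$. Curves are non-negative and non-decreasing.

**Definition 1 (Arrival and service curves).**

- $\alpha$ is an *arrival curve* if $R(t)-R(s)\le\alpha(t-s)$ for all $s\le t$.
- $\beta$ is a *min-plus service curve* if $R^*(t)\ge\inf_{0\le s\le t}\{R(s)+\beta(t-s)\}$ for all $t$.
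- $\beta$ is a *strict service curve* if $X(s,t)\ge\beta(t-s)$ whenever $(s,t]$ is backlogged, that is, $R>R^*$ on $(s,t]$.

A service curve must hold for every admissible trajectory. Min-plus curves suffice for delay bounds and for concatenation, while strict curves are needed for blind multiplexing. We write $\beta_{\rho,B}(t)=\rho(t-B)^+$.

## 4 System Model

### 4.1 Output port model

The port is initially empty and has one FIFO queue per class. An unshaped class has one priority level and a BLS class has two. All levels are distinct. Whenever the link is free, the waiting class of highest current priority starts a frame, which is not preempted. Arrivals and priority changes at an instant are processed before this selection.

A frame is called:

- an *H-frame* if it starts at a level above $p_H(k)$;
- an *M-frame* if it starts at a level strictly between $p_H(k)$ and $p_L(k)$;
- an *L-frame* if it starts at a level below $p_L(k)$.

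M-frames have size at most $m$, and M- and L-frames have size at most $\ell\ge m$. We assume $MC(k)\neq\emptyset$, since otherwise the shaper of class $k$ has no effect. The port is *empty at $u$* if all data that arrived before $u$ has been transmitted by $u$.

### 4.2 Traffic model

Frames arrive instantaneously, finitely many in a bounded interval. Their size is any positive number up to the maximum of their class.

**Definition 2 (Envelope).** An envelope of $j\in HC(k)$ is a continuous, concave, non-decreasing function $\alpha_j$ on $[0,\infty)$ with $\alpha_j(0)>0$ and the following property. If the port is empty at $u$, or a frame other than an H-frame starts at $u$, then the H-frames of class $j$ transmit at most $\alpha_j(t-u)$ during $[u,t]$.

If all levels of $j$ are above $p_H(k)$, its queue is empty at such instants, so a concave arrival curve is an envelope. Lemma 1 supplies an envelope for the remaining classes of $HC(k)$. We assume $\sum_j\lim_{t\to\infty}\alpha_j(t)/t<1$.

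**Definition 3 (Separated port).** The port is *separated* for class $k$ if:

- (S1) every class of $HC(k)$ has all its levels above $p_H(k)$;
- (S2) some class of maximum frame size $m$ has all its levels strictly between $p_H(k)$ and $p_L(k)$.

In a separated port, the $\alpha_j$ are taken to be arrival curves. Together with the maximum frame sizes, they are the only constraints on the cross traffic.

In particular, (S1) and (S2) hold whenever $k$ is the only shaped class, however many classes there are.

## 5 Worst-case Timing Analysis

### 5.1 Service curves of a BLS class

We describe a trajectory by an alternation of two kinds of windows. A *blocking window* contains at most one M- or L-frame, followed by H-frames and class-$k$ frames. A *credit window* takes the credit from zero to a state of low priority. The next definition records the data sent in these windows.

**Definition 4 (Profile).** A profile with first blocking $o>0$ consists of an integer $n\ge0$ and of numbers

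$$x_i\ge0,\quad h_{ij}\ge 0\quad(0\le i\le n,\ j\in HC(k)),\qquad y_i\ge Q\quad(1\le i\le n).$$

Its nominal window lengths are, in chronological order, $d_0,g_1,d_1,\dots,g_n,d_n$, where

$$d_0=o+x_0+\sum_jh_{0j},\qquad d_i=m+x_i+\sum_jh_{ij},\qquad g_i=\frac{y_i-L_R}{w}\quad(i\ge1).$$

We require, for every $j$ and all $0\le i\le i'\le n$,

$$\sum_{\nu=i}^{i'}h_{\nu j}\le\alpha_j\Big(\sum_{\nu=i}^{i'}d_\nu+\sum_{\nu=i+1}^{i'}g_\nu\Big). \tag{3}$$

The *volume* of the profile is $\sum x_i+\sum y_i$ and its *duration* is $\sum d_i+\sum g_i$. We denote by $\Theta_o(x)$ the supremum of the durations of the profiles of volume at most $x$.

Only $n\le x/Q$ is possible. For each $n$ the problem is a convex program, and a linear program if the envelopes are piecewise linear. Its value is finite, by (3) with $(i,i')=(0,n)$ and the rate assumption. Increasing $x_0$ shows that $\Theta_o(x+z)\ge\Theta_o(x)+z$ for $z\ge0$.

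**Theorem 1 (Largest service curves offered to a BLS class).** *Define*

$$\Theta^{st}(x)=\max\Big\{\Theta_\ell(x),\ \ \Theta_a(x)-a,\ \ \sup_{0\le y\le x}\Big[\frac{D+y}{w}+\Theta_m(x-y)\Big]\Big\},$$

$$\beta^{mp}(t)=\inf\{x\ge0:\Theta_\ell(x)\ge t\},\qquad\beta^{st}(t)=\inf\{x\ge0:\Theta^{st}(x)\ge t\}.$$

*(a) In every port of Section 4, class $k$ is offered the min-plus service curve $\beta^{mp}$ and the strict service curve $\beta^{st}$.*

*(b) In a separated port, every min-plus service curve of class $k$ is at most $\beta^{mp}$, and every strict service curve is at most $\beta^{st}$.*

*Sketch of proof.* Going backwards from any instant, we cut the trajectory into windows until we reach an instant at which class $k$ has no backlog. The windows form a profile, which gives $\beta^{mp}$. A backlogged period may begin inside a window, and the three terms of $\Theta^{st}$ cover the possible cases. Conversely, every profile can be reproduced up to an arbitrarily small error (Appendix A). The complete proof is in Appendix B.2. ∎

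### 5.2 Leaky-bucket envelopes

Let $\alpha_j(t)=b_j+r_jt$ with $b_j,r_j>0$, and put $b=\sum b_j$ and $r=\sum r_j<1$. For $y\ge Q$ define

$$g(y)=\frac{y-L_R}{w},\qquad d(y)=\frac{m+\sum_j\min\{b_j,\,r_jg(y)\}}{1-r},\qquad P(y)=g(y)+d(y).$$

Thus $P(y)$ is the length of a cycle in which class $k$ receives $y$. The higher classes refill their buckets during the credit window and empty them during the blocking window.

**Theorem 2 (Explicit form for leaky buckets).** *For all $o>0$ and $x\ge0$,*

$$\Theta_o(x)=\frac{o+b}{1-r}+\max\Big\{nP(y)+\frac{x-ny}{1-r}\ :\ n\in\{0,1,2,\dots\},\ y\ge Q,\ ny\le x\Big\}. \tag{4}$$

*If $w+r\le1$, one may take $y=x/n$ for each $n\ge1$.*

*Proof.* Consider a profile of volume at most $x$. Let $y$ be the mean of the $y_i$, or $y=Q$ if $n=0$, and let $d_\Sigma=\sum d_i$. Summing the constraints (3) with $i=i'$, and using the one with $(i,i')=(0,n)$, we obtain

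$$\sum_ih_{ij}\le b_j+r_jd_\Sigma+n\min\{b_j,r_jg(y)\}.$$

Hence $(1-r)d_\Sigma\le o+b+(x-ny)+n(1-r)d(y)$. Adding $\sum g_i=ng(y)$ to $d_\Sigma$ gives the upper bound in (4).

Conversely, given $n$, $y$ and $z=x-ny$, define the *uniform profile* $(n,y,z)$ by $y_i=y$, $x_n=z$, $x_i=0$ for $i<n$, and

$$d_0=\frac{o+b+x_0}{1-r},\qquad h_{0j}=b_j+r_jd_0,$$

$$d_i=d(y)+\frac{x_i}{1-r},\qquad h_{ij}=\min\{b_j,r_jg(y)\}+r_jd_i\quad(i\ge1).$$

These lengths agree with Definition 4. To check (3), bound $h_{ij}-r_jd_i$ by $b_j$ for the first window of the run, and by $r_jg(y)$ for the others. The duration is the expression in (4).

Finally, $P(y)-y/(1-r)$ is non-decreasing when $w+r\le1$. ∎

Let $Y$ consist of $Q$ and of those numbers $L_R+wb_j/r_j$ that exceed $Q$. Define

$$\rho=\min\Big\{1-r,\ w,\ \min_{y\in Y}\frac{y}{P(y)}\Big\},$$

$$B=\frac{\ell+b}{1-r},\qquad B^{st}=\max\Big\{B,\ \frac{b+ra}{1-r},\ \frac Dw+\frac{m+b}{1-r}\Big\}.$$

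**Corollary 1 (Best rate-latency curves).** *Class $k$ is offered the min-plus service curve $\beta_{\rho,B}$ and the strict service curve $\beta_{\rho,B^{st}}$. In a separated port, no non-zero rate-latency curve of the same type has a larger rate or a smaller latency. Moreover,*

$$\rho=w\iff w+r\le1\ \text{ and }\ L_R\ge\frac{w(m+b)}{1-r}. \tag{5}$$

*Proof.* The function $P$ is piecewise affine with breakpoints in $Y$. So $P(y)/y$ is monotone on each piece, and it tends to $1/w$. Therefore

$$\frac1\rho=\max\Big\{\frac1{1-r},\ \sup_{y\ge Q}\frac{P(y)}y\Big\}.$$

By (4) and $\rho\le w$, we get $\Theta_\ell(x)\le B+x/\rho$ and $\Theta^{st}(x)\le B^{st}+x/\rho$, with equality at $x=0$. Taking $n=0$ or $n=\lfloor x/y\rfloor$ in (4) shows that $\Theta_\ell(x)/x\to1/\rho$, and hence $\Theta^{st}(x)/x\to1/\rho$. Theorem 1 now gives the first two claims.

For (5), note that $P(y)-y/w=d(y)-L_R/w$ and that $\sup_y d(y)=(m+b)/(1-r)$. ∎

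The latency $B$ is that of an unshaped class at level $p_H(k)$. It does not involve the BLS parameters of class $k$.

**Corollary 2 (Comparison with gCCbA).** *For the same $a,m,\ell,b,r$,*

$$\rho\ge\rho_F,\qquad B^{st}\le B_F-m,\qquad B\le B_F-m-\frac Dw .$$

*The first inequality is strict if $r>0$ and $L_R\ne wm$.*

*Proof.* The latency inequalities follow term by term from (2) and $m\le\ell$. For the rate,

$$P(y)\le\frac{g(y)+m}{1-r}\le\frac{y/w+\sigma}{1-r},\qquad\text{so}\qquad\rho\ge\frac{(1-r)Q}{Q/w+\sigma}.$$

If $\sigma>0$, then $\Delta=Q/w+\sigma$. Whether or not $\sigma>0$, the last bound therefore equals $w(1-r)(1-\sigma/\Delta)$, which is at least $\rho_F$.

Suppose $r>0$. If $L_R<wm$, this last comparison is strict. If $L_R>wm$, then $\rho_F=w(1-r)$, and each of the finitely many terms defining $\rho$ exceeds this value. ∎

**Corollary 3 (The case of three traffic classes).** *If $HC(k)=\emptyset$, as in the three-class architecture of [1], then*

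$$\Theta_\ell(x)=\begin{cases}\ell+x,&x<Q,\\[2pt] \ell+m+\dfrac{x-L_R}{w}+\Big(\Big\lfloor \dfrac xQ\Big\rfloor-1\Big)\sigma,&x\ge Q.\end{cases}$$

*Proof.* Here $nP(x/n)=x/w+n(m-L_R/w)$. Over $1\le n\le\lfloor x/Q\rfloor$, this is largest at one of the two ends. For $x\ge Q$ the choice $n=0$ is no better, because $(x-L_R)/w\ge x$. ∎

### 5.3 Computing delay bounds

Even the largest service curve need not give the exact delay, because a light source may be unable to trigger a demotion. For leaky buckets, this is the only obstruction.

**Theorem 3 (Exact worst-case delay of a BLS class).** *Consider a separated port with leaky-bucket envelopes. Let class $k$ have arrival curve $b_k+r_kt$, with $b_k,r_k>0$. Let $W$ be the supremum of the delays of its frames, from arrival to end of transmission.*

*(i) If $r_k\le\min(w,1-r)$ and $b_k+r_k(B+Q)\le Q$, then class $k$ is never demoted and*

$$W=\frac{\ell+b+b_k}{1-r}.$$

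*(ii) If the condition of (i) fails and $r_k\le\rho$, then*

$$W=\sup_{x\ge b_k}\Big\{\Theta_\ell(x)-\frac{x-b_k}{r_k}\Big\}\le B+\frac{b_k}{\rho}.$$

*(iii) In all other cases, $W=\infty$.*

*The expressions in (i) and (ii) remain upper bounds in a port that is not separated.*

*Sketch of proof.* The upper bounds come from the window decomposition. For the lower bounds, we reproduce a nearly optimal uniform profile and check that a greedy source supplies each frame of class $k$ in time. The complete proof is in Appendix B.3. ∎

On a multi-hop path, our curves can replace the gCCbA curve in the procedure of [1, Section 5.4]. We do not claim that the resulting end-to-end bounds are exact.

### 5.4 Multiple BLS

A BLS class whose two levels lie on either side of $p_H(k)$ has an envelope even if its input is unconstrained. The following curve is the maximum service curve of [1, Theorem 5]. We prove it in the form needed for Definition 2.

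**Lemma 1 (Envelope of a BLS class).** *Let $j$ be a BLS class with parameters $w_j,Q_j,D_j$ and maximum frame size $a_j$. Put*

$$\kappa_j=\frac{w_j}{1-w_j}+\frac{w_ja_j}{D_j},\qquad\hat r_j=\frac{\kappa_j}{1+\kappa_j},\qquad\hat b_j=\frac{Q_j+a_j}{1+\kappa_j}.$$

*If no frame of $j$ started before $u$ is still in progress at $u$, the frames that $j$ starts at high priority transmit at most $\hat b_j+\hat r_j(t-u)$ during $[u,t]$.*

*Proof.* Let $Z$ be this amount, let $Z'=t-u-Z$, and let $N$ count the demotions of $j$ in $(u,t]$. A frame started at high priority meets the upper saturation only if it contains a demotion. The credit decreases by at most $w_jZ'$ in total. Hence

$$(1-w_j)(Z-Na_j)\le L_M^j+w_jZ'.$$

The credit decreases by at least $D_j$ between two demotions, so $(N-1)D_j\le w_jZ'$. Together these give $Z\le Q_j+a_j+\kappa_jZ'$, which is the claim. ∎

**Corollary 4 (All reservations can be guaranteed).** *Suppose that the high levels of the BLS classes all lie above their low levels. Suppose that the unshaped classes lying above some high level are leaky-bucket constrained, with total rate $r_U$. If $r_U+\sum_jw_j<1$, the thresholds can be chosen so that every BLS class $j$ has a strict rate-latency service curve of rate $w_j$. No constraint on the input of the BLS classes is needed.*

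*Proof.* We have $\hat r_j\ge w_j$, and $\hat r_j\to w_j$ as $D_j\to\infty$. Fix the $D_j$ so that $r_U+\sum_j\hat r_j<1$. Treat the BLS classes in decreasing order of high priority. When class $k$ is reached, Lemma 1 has already fixed its parameters $b$ and $r$, and $w_k+r<1$. Choose $L_R^k$ to satisfy (5), and set $L_M^k=L_R^k+D_k$. ∎

For example, take $N$ unconstrained BLS classes that each reserve $1/(N+1)$. Corollary 4 guarantees the rate $1/(N+1)$ to each of them. For the last one, (2) gives at most $2/(N+1)^2$, which is smaller by a factor of at least $(N+1)/2$.

### 5.5 Discussion: can every port be analysed exactly?

In a separated port with leaky buckets, the optimal rate $\rho$ is given by a short formula. Without (S1), no efficient method should be expected when the number of classes is part of the input.

**Theorem 4 (Hardness without separation).** *Consider ports with rational parameters and arbitrarily many classes, in which $HC(k)$ consists of BLS classes constrained only by their maximum frame sizes. Deciding whether every strict service curve of class $k$ is identically zero is strongly NP-hard. Unless P = NP, the largest guaranteed long-term rate of class $k$ cannot be approximated within any finite factor in polynomial time.*

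*Sketch of proof.* A BLS class with small thresholds can send one long frame at high priority and must then rest. Starving class $k$ amounts to keeping the link busy with such classes, as in the point patrolling problem of Kawamura and Soejima [11]. Unequal frame sizes allow a direct reduction from 3-Partition, given in Appendix B.4. ∎

## 6 Performance Analysis

### 6.1 Use-case 1: three classes

We take the parameters of the first case study of [1]. The link speed is 1 Gb/s and $w=0.46$. In bits, $L_M=22118$, $L_R=0$, $a=512$, $m=2560$ and $\ell=8192$. Each flow of class $k$ contributes a burst of 512 bits and a rate of 256 kb/s.

The min-plus latency is $B=8.2$ µs, against $B_F=58.8$ µs. Table 2 compares $B_F+b_k/\rho_F$ with Theorem 3.

**Table 2. Delay of the shaped class in one port.**

| Flows | gCCbA curve (µs) | Exact delay $W$ (µs) | Case of Theorem 3 |
|---|---|---|---|
| 40 | 104.6 | 28.7 | (i) |
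| 100 | 173.3 | 122.1 | (ii) |
| 400 | 516.9 | 466.2 | (ii) |

At the 20% medium priority load used in [1], the second branch of [1, Theorem 6] gives a larger bound than the gCCbA curve in each row.

### 6.2 Use-case 2: higher priority traffic

We now add an unshaped higher class with a burst of 5120 bits and a rate of 400 Mb/s. We set $w=0.5$ and $L_R=6400$ bits, so that (5) holds. The gCCbA curve has rate 300 Mb/s and latency 56.2 µs. The optimal min-plus rate-latency curve has rate 500 Mb/s and latency 22.2 µs.

## 7 Conclusion

We have given strict and min-plus service curves for a BLS class that are optimal in separated ports. With leaky-bucket envelopes, they dominate the gCCbA curve in every port, and in separated ports we have obtained the exact worst-case delay. Condition (5) gives a rule for choosing the resume level.

Exactness remains open when the medium classes have arrival constraints, when minimum frame sizes are imposed, and on multi-hop paths. Our bounds stay valid in these settings. For general ports with arbitrarily many shapers, Theorem 4 rules out an efficient exact analysis unless P = NP.

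## Appendix A: Computing Achievable Worst-Cases

Throughout this appendix the port is separated. We take $\delta=1/N$ for a large integer $N$. The constants in $O(\delta)$ depend only on the port and on the profile.

**Lemma 2 (Realization of a profile).** *Fix a profile with first blocking $o$. Suppose that a frame of size $o$, the first blocker, starts at $u_0$. Suppose that no other frame outside class $k$ is present and that $HC(k)$ has sent nothing so far. Suppose also that class $k$ has enough frames of size $\delta$ from the end of the first blocker onwards.*

*Then the cross traffic can be continued admissibly so as to produce consecutive windows with the following properties.*

1. *Each window lasts at least its nominal length $d_i$ or $g_i$.*
2. *In it, class $k$ transmits at most $x_i+O(\delta)$ or $y_i+O(\delta)$ respectively, the first blocker excluded.*
3. *If credit window $i$ begins at $v$ and a frame of class $k$ starts in it at $v+\tau$, then either*

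$$\tau\le Q\ \text{ and }\ X(v,v+\tau)=\tau,\qquad\text{or}\qquad\tau<g_i\ \text{ and }\ X(v,v+\tau)\le w\tau+L_R+2\delta. \tag{6}$$

*Proof.* All M-frames sent below, after the first blocker, belong to the class given by (S2). Let $\eta=\delta\max_{i,j}h_{ij}/\alpha_j(0)$, with $\eta=0$ if $HC(k)=\emptyset$.

**1. Blocking windows.** Window $i$ begins at $u_i$ with a blocker of size $o_i$, where $o_0=o$ and $o_i=m$ for $i\ge1$. If $h_{ij}>0$, class $j$ sends a frame of size $(1-\eta)h_{ij}\delta$ at each instant $u_i+q\delta d_i$, for $q=1,\dots,N$. By (S1), these frames take precedence over class $k$. The window ends at the first instant at or after $u_i+d_i$ at which the link is free and no H-frame waits.

Put $h_i=\sum_jh_{ij}\le d_i$. Suppose that a frame of class $k$ starts in the window at $u_i+\tau$, after the blocker. Then $\tau<d_i$, and every H-frame that has arrived has been transmitted. Apart from the blocker, the class-$k$ data sent earlier in the window is therefore at most

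$$\tau-o_i-(1-\eta)h_i\Big(\frac{\tau}{d_i}-\delta\Big)\le d_i-o_i-(1-\eta)h_i+h_i\delta=x_i+O(\delta).$$

Applying this to the last such frame proves property 2 for this window.

**2. Credit windows.** The classes of $HC(k)$ are silent. In *phase 1*, class $k$ transmits until its priority is low at a frame boundary. This phase is empty if the priority is already low. Its frames satisfy the first alternative of (6), and the credit is saturated for a time at most $\delta$.

In *phase 2*, each time the link becomes free we proceed as follows:

- if $c>L_R+\delta$, an M-frame of size $\delta$ arrives and is selected;
- otherwise, class $k$ transmits a frame.

The credit stays above $L_R$, so the priority stays low. A frame of class $k$ leaves the credit below $L_R+2\delta<L_M$, so no saturation occurs in this phase.

The window ends at the first instant of phase 2, at or after $v+g_i$, at which the link is free. At that instant the next blocker, an M-frame of size $m$, arrives and is selected.

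A frame of class $k$ in phase 2 starts at $v+\tau$ with $\tau<g_i$ and $c\le L_R+\delta$. Then (1) gives the second alternative of (6). By (6), class $k$ transmits at most $\max(Q+\delta,\ y_i+3\delta)=y_i+3\delta$ in the window.

**3. Admissibility.** All frame sizes are allowed when $\delta$ is small. Let $F_j$ be the cumulative function with slope $h_{ij}/d_i$ on each interval $[u_i,u_i+d_i]$ and slope $0$ elsewhere. We claim that $F_j(t)-F_j(s)\le\alpha_j(t-s)$ for all $s\le t$.

If $s=u_i$ and $t=u_{i'}+d_{i'}$, this follows from (3), property 1 and the monotonicity of $\alpha_j$. For any other pair of breakpoints, shrink $[s,t]$ to the smallest interval containing the same increments of $F_j$.

For general $s\le t$, we may assume that both lie in $[u_0,u_n+d_n]$. Let $s$ and $t$ each range over one linear piece of $F_j$, subject to $s\le t$. On this polygon, $F_j(t)-F_j(s)-\alpha_j(t-s)$ is convex. Its maximum is attained at a vertex, which is a pair of breakpoints. This proves the claim.

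The real arrivals of class $j$ lie between $(1-\eta)F_j-\eta\alpha_j(0)$ and $(1-\eta)F_j$. Their increment over $[s,t)$ is thus at most $(1-\eta)\alpha_j(t-s)+\eta\alpha_j(0)\le\alpha_j(t-s)$. ∎

## Appendix B: Proofs

### B.1 Window decomposition

Call $u$ an *entry instant* if the port is empty at $u$, or if an M- or L-frame starts at $u$. Call it *fresh* if, in addition, $R(u)=R^*(u)$.

At an entry instant that is not fresh, a frame is selected ahead of a waiting frame of class $k$. It must be an M-frame, and class $k$ must have low priority. In particular, $c(u)>L_R$.

For every $v\ge0$ there is a last entry instant $u\le v$. Indeed, frame starts are locally finite, and the set of empty instants contains $0$ and is closed under increasing limits. The link is busy throughout $[u,v]$. The only M- or L-frame that can be transmitted there is one that starts at $u$.

**Lemma 3 (Window decomposition).** *For every $t$ there are instants*

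$$u_0\le v_0<u_1\le v_1<\dots<u_n\le v_n=t$$

*such that $u_0$ is fresh and the following holds. Let $x_i=X(u_i,v_i)$ and $y_i=X(v_{i-1},u_i)$. Let $h_{ij}$ be the data transmitted by H-frames of class $j$ in $[u_i,v_i]$. These numbers form a profile with first blocking $\ell$, and each window is at most as long as its nominal length.*

*The windows from any $u_i$ with $i\ge1$ onwards have the same properties with first blocking $m$, and hence also with first blocking $\ell$. For $i\ge1$, we have $c>0$ on $(v_{i-1},u_i]$ and $c(u_i)>L_R$.*

*Proof.* Start with $v=t$, and let $u$ be the last entry instant not after $v$. If $u$ is fresh, stop. Otherwise, let $v'$ be the last zero of $c$ before $u$, and repeat with $v'$ in place of $v$.

The priority is high at $v'$ and low at $u$. So the credit rises from $0$ to $L_M$ within $[v',u]$, and $X(v',u)\ge Q$. In particular, the procedure terminates. Since $S_0=0$ on $[v',u]$, equation (1) gives

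$$w(u-v')\le X(v',u)-c(u)\le X(v',u)-L_R.$$

Number the instants chronologically. We have shown that $y_i\ge Q$ and $u_i-v_{i-1}\le g_i$.

The interval $[u_i,v_i]$ is filled by class-$k$ data, H-frames, and at most one further frame. This frame has size at most $\ell$, and at most $m$ if $i\ge1$. Hence $v_i-u_i\le d_i$.

Finally, Definition 2 applies at every $u_i$ and gives $\sum_{\nu=i}^{i'}h_{\nu j}\le\alpha_j(v_{i'}-u_i)$. This implies (3), because $\alpha_j$ is non-decreasing. ∎

### B.2 Theorem 1: service curves

**Part (a), min-plus curve.** Lemma 3 gives $t-u_0\le\Theta_\ell(X(u_0,t))$, and so $X(u_0,t)\ge\beta^{mp}(t-u_0)$. Since $u_0$ is fresh,

$$R^*(t)\ge R(u_0)+\beta^{mp}(t-u_0).$$

**Part (a), strict curve.** Let $(s,t]$ be backlogged, with $s<t$, and put $x=X(s,t)$. We must show that $t-s\le\Theta^{st}(x)$. Apply Lemma 3 at $t$. As $u_0$ is fresh, $u_0\le s$. There are three cases.

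1. *$s\in[v_{i-1},u_i)$.* Put $y=X(s,u_i)$. By (1), $w(u_i-s)\le y+c(s)-c(u_i)\le y+D$. Moreover, $t-u_i\le\Theta_m(x-y)$. This gives the third term of $\Theta^{st}$.

2. *$s\in[u_i,v_i)$ and no frame of class $k$ starts in $[u_i,s]$.* Then $X(u_i,t)=x$, so $t-s\le t-u_i\le\Theta_\ell(x)$.

3. *$s\in[u_i,v_i)$ and the last start of a class-$k$ frame in $[u_i,s]$ is $u'$.* Take $[u',v_i]$ as the first window and keep the later ones. Set $x_0=X(s,v_i)$, and let $h_{0j}$ count the H-frames of class $j$ in $[u',v_i]$. This window contains no M- or L-frame, and $X(u',s)\le a$. With first blocking $a$, we therefore have $v_i-u'\le d_0$ and $v_i-s\le d_0-a$. Definition 2 applies at $u'$, so (3) holds. Hence $t-s\le\Theta_a(x)-a$.

**Part (b), min-plus curve.** Let $\beta$ be a min-plus service curve. Fix $t$ and $x>\beta^{mp}(t)$. As $\Theta_\ell$ is strictly increasing, some profile with first blocking $\ell$ has volume at most $x$ and duration $T>t$.

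Let an M- or L-frame of size $\ell$ arrive alone at time $0$. At time $\delta$, let class $k$ send a burst of more than $x+1$, in frames of size $\delta$. Lemma 2 gives $R^*(T)\le x+O(\delta)$.

In the infimum defining a min-plus service curve, every $s>\delta$ contributes more than $x+1$. Every $s\le\delta$ contributes at least $\beta(T-\delta)$. For small $\delta$, it follows that

$$\beta(t)\le\beta(T-\delta)\le x+O(\delta).$$

Let $\delta\to0$, and then $x\downarrow\beta^{mp}(t)$.

**Part (b), strict curve.** Fix $t$ and $x>\beta^{st}(t)$. As $\Theta^{st}$ is strictly increasing, one of its three terms exceeds $t$ at $x$. For each term, we exhibit a backlogged period of length at least $t$ with service at most $x+O(\delta)$. Class $k$ always sends a sufficiently large burst.

1. For $\Theta_\ell(x)$, use the trajectory above and the period $(\delta,T]$.

2. For $\Theta_a(x)-a$, take a profile with first blocking $a$ and duration $T>t+a$. Let the burst of class $k$ arrive at time $0$, headed by a frame of size $a$ that serves as the first blocker. Use Lemma 2 and the period $(a,T]$.

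3. For the third term, let class $k$ transmit alone until its priority is low at a frame boundary $s$. Then $c(s)=L_M$. Run phase 2 of Appendix A until the first free instant at or after $s+(D+y)/w$. A frame of class $k$ that starts at $s+\tau$ in this phase satisfies, by (1),
$$X(s,s+\tau)\le w\tau+(L_R+\delta)-L_M\le y+\delta .$$
Then start an M-frame of size $m$, and realize a nearly optimal profile for $\Theta_m(x-y)$. Use the period $(s,s+t]$.

Thus every strict service curve satisfies $\beta(t)\le x$. Letting $x\downarrow\beta^{st}(t)$ ends the proof. ∎

### B.3 Theorem 3: exact delay

**1. Upper bounds.** Suppose that a frame of class $k$ arrives at $t_a$ and is unfinished at $t>t_a$. Lemma 3 gives a fresh instant $u_0\le t_a$. By the FIFO order,

$$X(u_0,t)\le x:=b_k+r_k(t_a-u_0).$$

Hence $t-t_a\le\Theta_\ell(x)-(x-b_k)/r_k$. This is the upper bound in (ii). It is at most $B+b_k/\rho$, because $\Theta_\ell(x)\le B+x/\rho$ and $r_k\le\rho$.

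If class $k$ is never demoted, then $n=0$ in Lemma 3, and $t-u_0\le B+x/(1-r)$. For $r_k\le1-r$, this gives the upper bound in (i).

It remains to exclude a demotion under the condition of (i). Suppose that the first one occurs at $e$. Let $v$ be the last zero of $c$ before $e$, and let $u$ be the last entry instant not after $v$. The priority is high before $e$, so $u$ is fresh.

Put $z=X(u,v)$, and let $o\le\ell$ be the data of M- and L-frames in $[u,v]$. Then $v-u\le(o+b+z)/(1-r)$. Also $e-v\ge Q$, and $X(v,e)=L_M+w(e-v)$ by (1). Since $r_k\le1-r$,

$$z+L_M+w(e-v)\ \le\ b_k+r_k(e-u)\ \le\ b_k+r_kB+z+r_k(e-v).$$

If $o=0$, the second inequality is strict. If $o>0$, no frame of class $k$ arrived at $u$, since it would have been selected ahead of the M- or L-frame. In that case the first inequality is strict.

Using $r_k\le w$ and $L_M+wQ=Q$, we obtain $Q<b_k+r_k(B+Q)$. This contradicts the condition of (i).

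**2. A greedy source.** Let the $q$-th frame of class $k$ have size $\delta$ and arrive at

$$\delta+\frac{(q\delta-b_k)^+}{r_k}.$$

For $\delta\le b_k$, this source conforms to $b_k+r_kt$.

Consider the realization, from time $0$, of a uniform profile $(n,y,z)$ with first blocking $\ell$. Call the profile *sustainable* if, for all small $\delta$, the greedy source delivers each transmitted frame of class $k$ by its start time. The scheduler then makes the same choices as in Lemma 2.

The first frame not transmitted in the realization arrives by time $(ny+z-b_k)^+/r_k+O(\delta)$. So every sustainable profile gives

$$W\ge V(n,y,z):=B+nP(y)+\frac z{1-r}-\frac{(ny+z-b_k)^+}{r_k}.$$

A profile of volume at most $b_k$ is sustainable. Indeed, all the frames it needs arrive by time $O(\delta)$, before the first blocker ends. Taking $n=0$ and $z=b_k$ completes the proof of (i).

Now suppose $r_k\le w$. A profile $(n,y,0)$ is sustainable if, for $0\le i<n$,

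$$iy+Q<b_k+r_k\big(B+iP(y)+Q\big), \tag{7}$$

$$(i+1)y<b_k+r_k\big(B+iP(y)+g(y)\big). \tag{8}$$

To see this, note that credit window $i+1$ begins at a time $v\ge B+iP(y)$, with $R^*(v)\le iy+O(\delta)$. In the two alternatives of (6), the demand grows with $\tau$ at rate $1$ or $w$, while the supply grows at rate $r_k\le w$. It therefore suffices to check $\tau=Q$ and $\tau=g(y)$, which are (7) and (8). The next blocking window needs only $O(\delta)$ more data and is covered by (8). The first blocking window needs only $O(\delta)<b_k$.

**3. Lower bound in (ii).** Here $r_k\le\rho\le\min(w,1-r)$. Since the condition of (i) fails, (7) holds for $i=0$.

Let $W^*$ be the supremum in (ii). By (4) and the monotonicity of $\Theta_\ell$, we have $W^*=\sup V(n,y,z)$. Take a triple whose value $V$ is close to $W^*$. Two reductions do not decrease $V$:

- if $ny+z>b_k$, decrease $z$ until $z=0$ or $ny+z=b_k$, using $r_k\le1-r$;
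- if $z=0$ and $(n-1)y\ge b_k$, decrease $n$ by one, using $P(y)\le y/r_k$.

We reach either a profile of volume at most $b_k$, which is sustainable, or one with $z=0$ and $(n-1)y<b_k<ny$. In the second case, (7) and (8) are immediate for $i<n-1$.

For $i=n-1$, inequality (8) is equivalent to $V>d(y)$. Since $W^*\ge B+b_k/(1-r)>B$, we may assume $V>B$. As $B\ge d(y)$, inequality (8) holds.

It remains to check (7) for $i=n-1$ when $n\ge2$. Then $b_k>Q$, so $W^*\ge V(1,Q,0)>B+g(Q)$. We may thus assume $V>d(y)+g(Q)$. Since $(y-Q)/r_k\ge g(y)-g(Q)$,

$$\begin{aligned}\frac{(n-1)y+Q-b_k}{r_k}&=B+nP(y)-V-\frac{y-Q}{r_k}\\&\le B+(n-1)P(y)+d(y)+g(Q)-V\\&<B+(n-1)P(y).\end{aligned}$$

This implies (7). The profile is sustainable, and so $W\ge W^*$.

**4. Case (iii).** Here $r_k>\rho$ and the condition of (i) fails.

If $r_k>1-r$, let the classes of $HC(k)$ send periodically at their full rates. Class $k$ then receives a long-term rate at most $1-r$, and its delay is unbounded.

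If $r_k>w$, keep the class of (S2) permanently backlogged, so that class $k$ starts frames only at high priority. By Lemma 1 with frame size $\delta$, its long-term rate is at most $w+O(\delta)<r_k$. Its delay is again unbounded.

Otherwise $\rho<r_k\le\min(w,1-r)$. Then (7) holds for $i=0$, and some $y\ge Q$ satisfies $r_kP(y)>y$. Since $d(y)\le B$, inequality (8) also holds for $i=0$. The slack in both inequalities increases with $i$. So $(n,y,0)$ is sustainable for every $n$, and $V(n,y,0)\to\infty$. ∎

### B.4 Theorem 4: hardness

An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3q}$ of sum $qU$, with $U/4<a_j<U/2$. It asks for a partition into $q$ groups of sum $U$. This problem is strongly NP-complete [12].

**1. The port.** Put

$$A=q(qU+1),\qquad\Lambda=(q+1)(A+qU+1),\qquad\varepsilon=\frac1{4(3q+1)(qA+\Lambda)},$$

and let $a_0=A$, $\theta_0=U$, and $\theta_j=qA$ for $j\ge1$.

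For $0\le j\le3q$, create a BLS class $j$ with maximum frame size $a_j$ and parameters $w_j=\varepsilon$, $L_R^j=0$, $L_M^j=\varepsilon\theta_j$. Its high level is above $p_H(k)$ and its low level is below $p_L(k)$.

Class $k$ has $w=1/2$, $L_R=0$, $L_M=1$ and $a=1$. There is one unshaped medium class, with $m=1$. All numerators and denominators are polynomially bounded in $q$ and $U$.

**2. A partition starves class $k$.** Send one frame of class $0$, then one frame of each class of the first group. Continue with one frame of class $0$, then the second group, and so on cyclically. Each frame has maximum size and arrives when the previous one ends.

Between two of its frames, class $j$ rests for at least $\theta_j$. Its credit is then zero, so its priority is high. Class $k$ can therefore be backlogged forever without being served.

**3. Without a partition, class $k$ is served.** Suppose that class $k$ receives at most $1/4$ in a backlogged period $(s,s+3+A+\Lambda]$. We construct a partition.

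By (1), the credit of class $k$ cannot stay positive on $(s,s+3]$. After reaching zero, it stays below $L_M$ for the rest of the period. All frames have size at most $A$. So, in the last part $J$ of the period, of length $\Lambda$, the link carries only class-$k$ frames and H-frames.

Call an H-frame *long* if the credit of its class reaches its maximum level by the end of the frame. Let $Z_j$ be the data sent in $J$ by the other H-frames of class $j$. These frames raise the credit at the full slope, so

$$(1-\varepsilon)Z_j-\varepsilon(\Lambda-Z_j)\le\varepsilon\theta_j .$$

It follows that $\sum_jZ_j\le1/4$. Hence long frames cover all of $J$ except for a total time at most $1/2$.

After a long frame, class $j$ cannot start an H-frame for a time $\theta_j$. So a subinterval of $J$ shorter than $qA$ meets at most one long frame of each class $j\ge1$. If it avoids the long frames of class $0$, its length is at most $qU+1/2$. This bound extends to every subinterval of $J$ that avoids them, because a longer one would contain a subinterval of length strictly between $qU+1/2$ and $qA$.

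Since $\Lambda>qA+(q+1)(qU+1/2)$, at least $q+1$ long frames of class $0$ meet $J$. Take $q+1$ consecutive ones. The $q$ gaps between them each have length at least $U$. Together, the gaps lie in an interval of length at most

$$(q-1)A+q\big(qU+\tfrac12\big)<qA .$$

Each class $j\ge1$ thus has at most one long frame in these gaps. The classes with a long frame in a given gap satisfy $\sum a_j\ge U-1/2$, and hence $\sum a_j\ge U$ by integrality. These $q$ sets of classes are disjoint, and the total of all the $a_j$ with $j\ge1$ is $qU$. They form the required partition.

Consequently, if no partition exists, every backlogged period of length $3+A+\Lambda$ provides more than $1/4$ of service, and the guaranteed rate is positive. If a partition exists, every strict service curve is zero. Both claims follow. ∎
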